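\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Next}{\bigcirc}
\newcommand{\nec}{\Box}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\Neg}{\mathit{Neg}}
\newcommand{\Head}{\mathit{Head}}
\newcommand{\tuple}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Proof of Domain Independence\\ for Safe Temporal Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Aguado, Cabalar, Di\'eguez,
P\'erez and Vidal on Temporal Equilibrium Logic: grounding a safe,
function-free, splittable temporal logic program over additional constants
leaves its temporal stable models unchanged. Their proof first confines these
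models to the original constants and then compares the groundings under that
restriction. We replace both stages by one observation. A model of the reduct of
either grounding, once its facts about new elements are deleted, is a model of
both reducts. The two reducts therefore have the same minimal models. The proof
is self-contained and uses no induction. The same observation justifies the use
of derivable facts to prune the grounding of a splittable program.
\end{abstract}

\section{Introduction}

Dynamic problems in Answer Set Programming (ASP) are usually described by rules
with variables, which are replaced by constants before solving.
\emph{Temporal Equilibrium Logic} (TEL)~\cite{ACPV08}, a linear-time extension
of Equilibrium Logic~\cite{Pea97}, gives a semantics to such descriptions over
infinite time. For grounding to be reliable, its outcome should not depend on
constants that the program never mentions. This property is known as
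\emph{domain independence}~\cite{BFL08}. Aguado et al.~\cite{ACDPV17}
established it for function-free \emph{splittable} temporal programs that are
\emph{safe}, meaning that each variable of a rule occurs in an atom of its
positive body. They also proposed a method for pruning the resulting grounding.

Their proof has two stages, as does that of Lee, Lifschitz and
Palla~\cite{LLP08} for a wider class of non-temporal formulas (see
also~\cite{CPV09}). The first stage shows that stable models contain only facts
about named elements. The second shows that a sentence is equivalent to its
grounding on interpretations of that kind. The stages must then be combined to
transfer minimality in each direction. In~\cite{ACDPV17} this takes eight
auxiliary statements,\footnote{Lemmas 1--3, Propositions 5 and 6, and Theorems
2, 5 and 6. All numbers for~\cite{ACDPV17}, \cite{LLP08} and~\cite{KS23} refer
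to the arXiv versions.} three of them proved by induction on the quantifier
prefix. The analysis of non-temporal grounding by Kaminski and
Schaub~\cite{KS23} is divided in a similar way. Their Theorem~7 bounds the
stable models by the well-founded model, and their Theorem~9 removes rules,
given such a bound, by comparing the minimal models of two reducts.

In this note we show that the division is unnecessary for safe function-free
temporal rules, including all the splittable ones. We compare the two groundings
directly, through a map that sends every model of either reduct to a smaller or
equal model of both. The bound on stable models then comes out of the comparison
and need not be proved beforehand. The complete argument consists of an
unfolding of the semantics (Proposition~\ref{prop:unfold}), one lemma about sets
(Lemma~\ref{lem:cut}), and one use of safety. The same lemma also justifies the
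pruning method.

The ingredients have precedents. Deleting the facts about unnamed elements is
the device used in the first stage of~\cite{LLP08} and~\cite{ACDPV17}.
Intersecting a stable model with a set closed under the rules appears in Lemma~4
of~\cite{ACDPV17}, where it serves only to bound the derivable facts. The
unfolding over time comes from~\cite{ACPV11}. The statement of
Lemma~\ref{lem:cut} is a form of the familiar principle behind intelligent
instantiation~\cite{Lif16}, and is close to the equivalence theorem for the
embedding programs of Calimeri et al.~\cite{CIPPZ19}. Our contribution is the
proof in one stage, in which the intersection is applied to arbitrary models of
the reduct and leads from the smaller grounding to the larger one.

\section{A motivating example}

\begin{example}
Ann knows a rumour. Whoever knows it passes it on to their friends, unless those
friends are away at the next moment:
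\begin{gather*}
\mathit{Knows}(\mathit{ann}), \qquad
\nec\,\mathit{Friend}(\mathit{ann},\mathit{bob}),\\
\nec\bigl(\mathit{Knows}(x)\wedge \mathit{Friend}(x,y)\wedge
\neg\Next \mathit{Away}(y)\rightarrow \Next \mathit{Knows}(y)\bigr).
\end{gather*}
\end{example}

Suppose that we add a constant $\mathit{eve}$ for a third person. The grounding
acquires instances such as
\[
\nec\bigl(\mathit{Knows}(\mathit{eve})\wedge
\mathit{Friend}(\mathit{eve},\mathit{ann})\wedge
\neg\Next \mathit{Away}(\mathit{ann})\rightarrow
\Next \mathit{Knows}(\mathit{ann})\bigr).
\]
A model of the old grounding may violate this formula, since nothing in that
grounding constrains the facts about Eve. The two groundings are thus not
logically equivalent. However, the violation disappears if we delete all facts
about Eve. Each new instance then has a false atom in its body, and the old
instances are unaffected. So below every model of either grounding there lies a
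model of both, and this is enough for them to have the same minimal models.
Stable models are minimal models of a reduct, and the proof consists in making
this observation for reducts.

\section{Temporal Quantified Equilibrium Logic}

We recall the part of the logic of~\cite{ACDPV17} that programs use. A
\emph{term} is a variable or a constant. An \emph{atom} is an expression
$p(t_1,\dots,t_n)$, where $p$ is a predicate symbol and the $t_j$ are terms. A
\emph{temporal atom} is $\Next^k A$, where $A$ is an atom and $k\geq0$. We call
$t=s$ and $t\neq s$ \emph{tests}, and do not count them as atoms. As usual,
$\neg\varphi$ abbreviates $\varphi\rightarrow\bot$, and $t\neq s$ abbreviates
$\neg(t=s)$.

A \emph{domain} $(D,\sigma)$ consists of a non-empty set $D$ and a map $\sigma$
from the constants into $D$, not necessarily injective. Elements of $D$ also
serve as their own names, with $\sigma(d)=d$. A \emph{temporal fact} is a
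temporal atom whose arguments belong to $D$. We identify a sequence of states
$T_0,T_1,\dots$ with the set of temporal facts $T=\{\Next^i A\mid A\in T_i\}$,
so that the pointwise order on sequences becomes inclusion. For $H\subseteq T$
and $i\geq0$, satisfaction is defined by the usual clauses for $\bot$, $\wedge$
and $\vee$, together with:
\begin{itemize}
\item $\tuple{H,T},i\models p(t_1,\dots,t_n)$ iff
      $\Next^i p(\sigma(t_1),\dots,\sigma(t_n))\in H$;
\item $\tuple{H,T},i\models t=s$ iff $\sigma(t)=\sigma(s)$;
\item $\tuple{H,T},i\models\varphi\rightarrow\psi$ iff, for each $X\in\{H,T\}$,
      $\tuple{X,T},i\models\varphi$ implies $\tuple{X,T},i\models\psi$;
\item $\tuple{H,T},i\models\Next\varphi$ iff $\tuple{H,T},i+1\models\varphi$;
\item $\tuple{H,T},i\models\nec\varphi$ iff $\tuple{H,T},j\models\varphi$ for
      all $j\geq i$;
\item $\tuple{H,T},i\models\forall x\,\varphi(x)$ iff
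      $\tuple{X,T},i\models\varphi(d)$ for all $d\in D$ and $X\in\{H,T\}$.
\end{itemize}
The pair $\tuple{H,T}$ is a \emph{model} of a set of sentences if it satisfies
each of them at time $0$. When $\tuple{T,T}$ is a model, we call $T$ an
\emph{LTL-model}.

\begin{definition}[Temporal stable model]
A set $T$ is a \emph{temporal stable model} of a set of sentences over
$(D,\sigma)$ if $\tuple{T,T}$ is a model and no $\tuple{H,T}$ with
$H\subsetneq T$ is a model. In that case $\tuple{(D,\sigma),T,T}$ is called a
\emph{temporal equilibrium model}.
\end{definition}

\begin{definition}[Program]\label{def:program}
A \emph{rule} is a formula $\alpha$ or $\nec\alpha$, where $\alpha$ has the form
\begin{equation}\label{f:rule}
b_1\wedge\dots\wedge b_l\wedge\neg n_1\wedge\dots\wedge\neg n_m
\;\rightarrow\; h_1\vee\dots\vee h_k \qquad (l,m,k\geq 0)
\end{equation}
and each $b_j$, $n_j$ and $h_j$ is a temporal atom or a test. A \emph{program}
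is a set of rules, each read as its universal closure.
\end{definition}

The \emph{splittable} programs of~\cite{ACDPV17} are finite sets of formulas of
the forms
\begin{gather*}
B\wedge N\rightarrow F,\qquad
B\wedge\Next B'\wedge N\wedge\Next N'\rightarrow\Next F,\\
\nec(B\wedge\Next B'\wedge N\wedge\Next N'\rightarrow\Next F).
\end{gather*}
Here $B$ and $B'$ are conjunctions of atoms or tests, $N$ and $N'$ are
conjunctions of their negations, and $F$ is a disjunction of atoms or tests. By
the clauses above, $\Next$ commutes with the propositional connectives and has
no effect on tests. Moving it inwards turns all three forms into rules in the
sense of Definition~\ref{def:program}.

For a set of constants $K$, the \emph{grounding} $\Gr_K(\Pi)$ of a program $\Pi$
is the set of all sentences obtained from its rules by substituting members of
$K$ for the variables. For finite $K$, it has the same models as the grounding
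of~\cite{ACDPV17}, which writes these instances as a conjunction.

We now unfold time as well. An \emph{instance} of a rule is given by an
assignment $\mu$ of elements of $D$ to its variables and a time $i$, where $i=0$
for a rule $\alpha$ and $i\geq0$ is arbitrary for a rule $\nec\alpha$. It is
obtained from~\eqref{f:rule} by replacing each variable $x$ by $\mu(x)$ and each
constant $c$ by $\sigma(c)$, and prefixing $\Next^i$ to each temporal atom. The
instance is \emph{trivial} if a test among the $b_j$ is false, or a test among
the $n_j$ or $h_j$ is true. Otherwise it yields a \emph{ground rule} $r$. This
is the triple of sets $\Pos(r)$, $\Neg(r)$ and $\Head(r)$ of the temporal facts
that come from the $b_j$, the $n_j$ and the $h_j$, respectively. For
$E\subseteq D$, let $\Pi[E]$ be the set of ground rules obtained from $\Pi$ by
assignments with values in $E$.

Sets $R$ of ground rules have the ordinary stable model semantics~\cite{GL91}. A
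set of temporal facts $X$ is a \emph{model of the reduct} $R^T$ if, for every
$r\in R$,
\begin{equation}\label{f:reduct}
\Pos(r)\subseteq X \ \text{ and }\ \Neg(r)\cap T=\emptyset
\quad\text{imply}\quad \Head(r)\cap X\neq\emptyset .
\end{equation}
A set $T$ is a \emph{stable model} of $R$ if it is a minimal model of $R^T$. The
next proposition is the version with variables of the correspondence
in~\cite{ACPV11}. All proofs are given in the appendix.

\begin{proposition}\label{prop:unfold}
Let $\Pi$ be a program, $K$ a set of constants, and $(D,\sigma)$ a domain. Let
$(\Gamma,R)$ be either $(\Pi,\Pi[D])$ or $(\Gr_K(\Pi),\Pi[\sigma(K)])$. For
$H\subseteq T$, the pair $\tuple{H,T}$ is a model of $\Gamma$ iff both $H$ and
$T$ are models of $R^T$. Hence the temporal stable models of $\Gamma$ are the
stable models of $R$.
\end{proposition}

\section{Safety and Domain Independence}

\begin{definition}[Safety]
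A rule is \emph{safe} if each of its variables occurs in a temporal atom among
$b_1,\dots,b_l$. A program is safe if all its rules are.\footnote{Arbitrary
tests cannot be allowed to bind variables: the rule $x=x\rightarrow p(x)$ is not
domain independent. A test $x=c$ among the $b_j$, with $c$ a constant, could be
allowed to bind $x$. It forces the value of $x$ to be $\sigma(c)$, and the proof
is otherwise unchanged.}
\end{definition}

\begin{theorem}[Domain independence]\label{th:main}
Let $\Pi$ be a safe program whose constants belong to $C$, let $C'\supseteq C$
be a set of constants, and let $(D,\sigma)$ be a domain interpreting $C'$. Then
$\Gr_C(\Pi)$, $\Gr_{C'}(\Pi)$ and $\Pi$ have the same temporal stable models
over $(D,\sigma)$. Every argument of a fact in such a model belongs to
$\sigma(C)$.
\end{theorem}

When $\Pi$ consists of one safe splittable sentence, the assertion about
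$\Gr_C(\Pi)$ and $\Gr_{C'}(\Pi)$ is the domain independence theorem
of~\cite[Theorem~3]{ACDPV17}. The remaining assertions give Theorems~2 and~6 of
that paper. No finiteness assumption on $\Pi$, $C$, $C'$ or $D$ is needed.

Theorem~\ref{th:main} also allows the universe itself to change. By
Proposition~\ref{prop:unfold}, the temporal stable models of a safe $\Pi$ are
the stable models of $\Pi[\sigma(C)]$, and this set of ground rules depends only
on the restriction of $\sigma$ to $C$. Any two domains that agree on $C$
therefore give $\Pi$ the same temporal stable models.

\section{Derivable facts}

The proof of Theorem~\ref{th:main} intersects models with the set of all facts
over $\sigma(C)$. Other sets can take its place, and this gives the results on
pruning in~\cite{ACDPV17}. We fix a domain $(D,\sigma)$ and recall two
constructions from that paper.

The program $\Pi^\wedge$ is obtained as follows. For each rule of $\Pi$ and each
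temporal atom $h_j$ in its head, take $b_1\wedge\dots\wedge b_l\rightarrow h_j$,
preceded by $\nec$ if the original rule was.

\begin{theorem}\label{th:prune}
Let $\Pi$ be a program and $\Delta$ an LTL-model of $\Pi^\wedge$. The temporal
stable models of $\Pi$ are contained in $\Delta$, and they are exactly the
stable models of $\{r\in\Pi[D]\mid\Pos(r)\subseteq\Delta\}$.
\end{theorem}

For splittable $\Pi$, a suitable $\Delta$ can be described by three states. Form
$\Gamma_\Pi$ from $\Pi^\wedge$ by replacing each rule
$\nec(B\wedge\Next B'\rightarrow\Next A)$ by the three rules
\begin{equation}\label{f:copies}
\begin{gathered}
B\wedge\Next B'\rightarrow\Next A,\qquad
\Next B\wedge\Next^2B'\rightarrow\Next^2A,\\
\Next^2B\wedge\Next^2B'\rightarrow\Next^2A,
\end{gathered}
\end{equation}
and by adding the axiom $\Next^2\nec(A\leftrightarrow\Next A)$ for every atom
$A$ with arguments in $D$.

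\begin{theorem}\label{th:delta}
For a splittable program $\Pi$, both $\Pi^\wedge$ and $\Gamma_\Pi$ have least
LTL-models, $LM(\Pi^\wedge)$ and $LM(\Gamma_\Pi)$. The latter is an LTL-model of
$\Pi^\wedge$, and so contains the former.
\end{theorem}

Theorems~\ref{th:prune} and~\ref{th:delta} give Proposition~4 and Theorem~4
of~\cite{ACDPV17}, without the splitting into time slices used there. Together
they show that the ground rules of a splittable program whose positive body is
not contained in $LM(\Gamma_\Pi)$ may all be omitted.

\section{Conclusions}

We have derived domain independence for safe function-free temporal programs
from a single property of reducts. Safety is used once, and the three forms of
splittable rule need no separate treatment. The same property accounts for
pruning by derivable facts. The argument is stated for rules of the
form~\eqref{f:rule}. It does not address the nested implications and existential
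quantifiers that~\cite{LLP08,CPV09} allow in the non-temporal setting.

\section*{Appendix. Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:unfold}]
Let $X\in\{H,T\}$ and let $A$ be an atom over $D$. At time $i$, the pair
$\tuple{X,T}$ satisfies $\Next^kA$ iff $\Next^{i+k}A\in X$. Since
$X\subseteq T$, it satisfies $\neg\Next^kA$ iff $\Next^{i+k}A\notin T$. A test
has the same value for all pairs and times. By the clause for implication,
$\tuple{H,T}$ therefore satisfies~\eqref{f:rule} under $\mu$ at time $i$ iff the
corresponding instance is trivial or its ground rule obeys~\eqref{f:reduct} for
both $X=H$ and $X=T$.

The operator $\nec$ requires this for all $i$. Grounding over $K$ requires it
for all $\mu$ with values in $\sigma(K)$, and universal closure requires it for
all $\mu$ with values in $D$. (The clause for $\forall$ also imposes the
condition on $\tuple{T,T}$, but that is the case $X=T$ again.) This proves the
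first assertion. Hence $T$ is a temporal stable model of $\Gamma$ iff $T$ is a
model of $R^T$ and no proper subset of $T$ is.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $R\subseteq R'$ be sets of ground rules and $\Delta$ a set of temporal facts
such that
\begin{equation}\label{f:cut}
r\in R' \ \text{ and }\ \Pos(r)\subseteq\Delta
\quad\text{imply}\quad
r\in R \ \text{ and }\ \Head(r)\subseteq\Delta .
\end{equation}
Then $R$ and $R'$ have the same stable models, all contained in $\Delta$.
\end{lemma}

\begin{proof}
Fix $T$. We claim that \emph{if $X$ is a model of either $R^T$ or $(R')^T$, then
$X\cap\Delta$ is a model of both}. In either case $X$ is a model of $R^T$. Take
$r\in R'$ with $\Pos(r)\subseteq X\cap\Delta$ and $\Neg(r)\cap T=\emptyset$.
By~\eqref{f:cut}, $r\in R$, so $X$ contains a fact of $\Head(r)$.
By~\eqref{f:cut} again, this fact lies in $\Delta$. So $X\cap\Delta$ is a model
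of $(R')^T$, and hence also of $R^T$.

Now let $T$ be a minimal model of one of the two reducts, and let $X\subseteq T$
be a model of either. By the claim and minimality, $X\cap\Delta=T$, so $X=T$.
Taking $X=T$ shows that $T=T\cap\Delta$ is a model of both reducts. Thus $T$ is
contained in $\Delta$ and is a minimal model of both.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\Delta$ be the set of temporal facts whose arguments all lie in
$\sigma(C)$. Let $R=\Pi[\sigma(C)]$ and $R'=\Pi[E]$, where $E$ is $\sigma(C')$
or $D$. Suppose that $r\in R'$ comes from an assignment $\mu$ and that
$\Pos(r)\subseteq\Delta$. By safety, every value $\mu(x)$ is an argument of a
fact in $\Pos(r)$, and so lies in $\sigma(C)$. Hence $r\in R$. Every argument in
$\Head(r)$ is some $\mu(x)$ or some $\sigma(c)$ with $c\in C$, so
$\Head(r)\subseteq\Delta$. This is~\eqref{f:cut}, and the theorem follows from
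Lemma~\ref{lem:cut} and Proposition~\ref{prop:unfold}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:prune}]
Let $R'=\Pi[D]$ and $R=\{r\in R'\mid\Pos(r)\subseteq\Delta\}$. For $r\in R$ and
$a\in\Head(r)$, the set $\Pi^\wedge[D]$ contains the ground rule with positive
body $\Pos(r)$, empty negative body and head $\{a\}$. By
Proposition~\ref{prop:unfold}, $\Delta$ is a model of $(\Pi^\wedge[D])^\Delta$,
so $a\in\Delta$. Thus~\eqref{f:cut} holds, and Lemma~\ref{lem:cut} and
Proposition~\ref{prop:unfold} apply.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:delta}]
Each ground rule of $\Pi^\wedge$ or of~\eqref{f:copies} has an empty negative
body and a single fact as its head. The added axioms hold in $\tuple{T,T}$ iff
$T_i=T_2$ for all $i\geq2$. Conditions of both kinds are satisfied by the set of
all temporal facts and are preserved by intersections, so both least LTL-models
exist.

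Let $T=LM(\Gamma_\Pi)$. It satisfies the rules of $\Pi^\wedge$ without $\nec$,
as they belong to $\Gamma_\Pi$. For a rule
$\nec(B\wedge\Next B'\rightarrow\Next A)$, the first two rules
in~\eqref{f:copies} give the implication at times $0$ and $1$. The third gives
it at every time $i\geq2$, because $T_i=T_{i+1}=T_2$. So $T$ is an LTL-model of
$\Pi^\wedge$.
\end{proof}

\end{document}
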